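# ESTIMATING A SMOOTH INNOVATION DISTRIBUTION IN FIRST-ORDER AUTOREGRESSION WITH A FREE COEFFICIENT AT EVERY TIME POINT, WITH AN APPLICATION TO TESTING FOR HOMOSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

We study first-order autoregressions whose coefficients form an arbitrary sequence in $[-\rho,\rho]$, $0<\rho<1$, so that there is one nuisance parameter per observation. The innovation law is unknown. It belongs to a non-parametric class of densities that are positive at zero and have Gaussian-type decay in both space and frequency. We prove that, for constant volatility, its characteristic function and each of its moments can be estimated at rate $n^{-1/2}$, and that the exact minimax rate for pointwise estimation of its distribution function is $\sqrt{\log\log n/n}$. The proofs rest on a stability inequality for signed mixtures of autoregressive laws. In the same model we obtain a conservative test for homoscedasticity with the parametric detection rate.

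Keywords: Incidental parameters; innovation distribution; minimax rates; minimum distance estimation; non-stationary processes.

## 1. INTRODUCTION

Suppose that $Y_1,\dots,Y_n$ are observed from the time-varying autoregressive (AR) process

$$Y_t=\theta_tY_{t-1}+\sigma_t\epsilon_t,\qquad t\in\mathbb Z,\tag{1}$$

where the $\epsilon_t$ are i.i.d. with unknown distribution function $F$, density $f$ and characteristic function $\varphi$. We ask how much must be assumed about the coefficients $\theta_t$ in order to learn about the innovations.

For constant coefficients and centred errors, Boldin (1982) showed that residuals estimate $F$ as well as the true errors do; see also Koul (2002). Chandler and Polonik (2017) extended this to time-varying AR($p$) models in the rescaled-time setting of Dahlhaus (1997), and derived a test for homoscedasticity. Their coefficient functions must be estimable faster than $n^{-1/4}$, within a class of controlled entropy. Regularity of the nuisance function also underlies the results of Akritas and Van Keilegom (2001) and Müller *et al.* (2009) for other non-parametric models, and Mies (2023) treats non-stationary series under a variation bound. In fixed-design regression some such condition is necessary, because a rough mean slows down the estimation of the variance (Wang *et al.*, 2008).

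Chandler and Polonik attribute their result to the linearity of the model in the lagged observations. We show that in (1) this structure makes regularity of the coefficients unnecessary. We assume only $|\theta_t|\le\rho<1$, so no coefficient can be estimated consistently and no useful residuals exist. Nevertheless, if $\sigma_t\equiv1$ and $F$ lies in the smooth non-parametric class of Assumption (ii) below, we construct estimators with

$$\widehat\varphi(z)-\varphi(z)=O_P(n^{-1/2}),\qquad \widetilde F(x)-F(x)=O_P\Big(\sqrt{\log\log n/n}\Big).\tag{2}$$

The first statement holds locally uniformly in $z\in\mathbb C$, so it covers the variance and every other moment. The second rate cannot be improved. The price of $n$ free coefficients is therefore a constant factor for moments and exactly $\sqrt{\log\log n}$ for the distribution function.

This is an incidental parameter problem in the sense of Neyman and Scott (1948), without replication. For i.i.d. random coefficients, root-$n$ estimation of the innovation variance is classical (Nicholls and Quinn, 1982), and random coefficient regressions were studied by Beran and Hall (1992) and Beran and Millar (1994). That work uses the independence of coefficient and regressor. In (1), by contrast, the size of $\theta_t$ may be aligned with the spread of $Y_{t-1}$. Higher-order orthogonal moments (Mackey *et al.*, 2018) need consistent estimates of the nuisance parameters. Functional differencing (Bonhomme, 2012; Bonhomme *et al.*, 2026) does not, but it requires informative moment conditions, which need not exist. We know of no earlier result of the form (2) for unrestricted coefficient sequences.

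Identification is easy, since $Y_t$ is an innovation whenever $Y_{t-1}=0$. This resembles the use of 'stayers' by Graham and Powell (2012). Localizing near that event, however, costs a power of $\log n$, while a fixed bandwidth leaves a bias that depends on all coefficients. Our main technical result shows that this bias is a Lipschitz function of quantities that can be estimated at rate $n^{-1/2}$. The proof uses arbitrarily remote lags.

Section 2 contains the stability inequalities, Section 3 the estimators and the lower bound, and Section 4 the test. All proofs are in Section 5.

## 2. STABILITY OF MIXTURES OF AUTOREGRESSIVE LAWS

Fix $\rho\in(0,1)$ and $\Lambda\ge1$.

**Assumptions.**

(i) The sequences $\theta_t$ and $\sigma_t$ are non-random, with $|\theta_t|\le\rho$ and $1/4\le\sigma_t\le4$. The process $Y_t$ is the causal moving average solution of (1).

(ii) $F$ belongs to the class $\mathcal F_\Lambda$ of laws for which $f(0)\ge1/\Lambda$ and
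$$|\varphi(z)|\le\Lambda\exp\{-(\operatorname{Re}z)^2/\Lambda+\Lambda(\operatorname{Im}z)^2\},\qquad z\in\mathbb C.$$

*Discussion of assumptions.* All our bounds are uniform in $(\theta_t)$. By conditioning, they extend to any random coefficient process in $[-\rho,\rho]$ that is independent of the errors. Assumption (ii) describes a Gelfand–Shilov class and is much stronger than the Lipschitz condition on $f$ in Chandler and Polonik (2017). For suitable $\Lambda$ it holds for every normal location-scale mixture whose location is sub-Gaussian and whose scale is bounded away from $0$ and $\infty$. Neither symmetry nor a zero mean is required.

It is convenient to count time backwards. For $n\ge2$ and $\vartheta=(\vartheta_0,\dots,\vartheta_{n-1})\in[-\rho,\rho]^n$, let
$$X_n=\epsilon_n,\qquad X_j=\vartheta_jX_{j+1}+\epsilon_j\quad(0\le j<n).$$
For a finite signed measure $\nu$ on $[-\rho,\rho]^n$, put
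$$\Phi_{F,\nu}(z)=\int \mathrm E_{F,\vartheta}\exp\Big(i\sum_{j<J}z_jX_j\Big)\,d\nu(\vartheta),\qquad z\in\mathbb C^J,\quad 1\le J\le n+1.$$
For $V\ge1$, define
$$w_V(z)=\prod_{j<J}V(1+|z_j|)^Ve^{V(\operatorname{Im}z_j)^2},\qquad \|\Phi\|_V=\max_J\sup_{z\in\mathbb C^J}\frac{|\Phi(z)|}{w_V(z)}.$$
For functions of one variable we use the same notation with $J=1$. The norm becomes weaker as $V$ grows.

**Theorem 1.** For every $V\ge1$ there is $C=C(\rho,\Lambda,V)$ such that, for all $n\ge2$, $F\in\mathcal F_\Lambda$, finite signed $\nu$, $z\in\mathbb C$ and $\zeta\in\mathbb R$,
$$|\Phi_{F,\nu}(z,\zeta)|\le C\exp\big\{C(\operatorname{Im}z)^2-(|\operatorname{Re}z|+|\zeta|)^{1/4}\big\}\,\|\Phi_{F,\nu}\|_V.\tag{3}$$

The point of (3) is that the total variation of $\nu$ does not appear. If two mixtures with the same $F$ are within $d$ in a weak norm, their bivariate densities are within $O(d)$ in every $C^k$-norm, with no logarithmic loss. The next result lets $F$ vary too.

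**Theorem 2.** For every $V_0\ge1$ there are $a,C$, depending only on $\rho,\Lambda,V_0$, such that
$$\|\varphi-\varphi_1\|_a\le C\,\|\Phi_{F,\nu}-\Phi_{F_1,\nu_1}\|_{V_0}$$
for all $n\ge 2$, all $F,F_1\in\mathcal F_\Lambda$ with characteristic functions $\varphi,\varphi_1$, and all probability measures $\nu,\nu_1$.

## 3. ESTIMATING THE INNOVATION DISTRIBUTION

Define the empirical characteristic functions
$$\Phi_n(z)=\frac1n\sum_{t=J}^n\exp\Big(i\sum_{j<J}z_jY_{t-j}\Big),\qquad z\in\mathbb C^J.$$
Put $\theta_t^\circ=\theta_t\mathbf 1\{t\ge2\}$, and let $\nu(\theta)$ be the empirical distribution of the vectors $(\theta^\circ_t,\dots,\theta^\circ_{t-n+1})$, $1\le t\le n$. In the spirit of Beran and Millar (1994), let $(\widehat F,\widehat\theta)$ minimize
$$\|\Phi_n-\Phi_{F,\nu(\theta)}\|_{V_0}\quad\text{over } F\in\mathcal F_\Lambda,\ (\theta_2,\dots,\theta_n)\in[-\rho,\rho]^{n-1}.$$
Here $V_0=V_0(\rho,\Lambda)$ is a large constant. The parameter set is compact and the criterion is continuous, so a measurable minimizer exists. Write $\widehat\Phi=\Phi_{\widehat F,\nu(\widehat\theta)}$, and let $\widehat\varphi$ be the characteristic function of $\widehat F$.

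**Theorem 3.** Assume (i) and (ii), and put $s=\max_{1\le t\le n}|\sigma_t-1|$. There are $a,C$, depending only on $\rho$ and $\Lambda$, such that for all $n\ge2$,
$$\mathrm E\|\widehat\varphi-\varphi\|_a^2\le C(n^{-1}+s^2).$$
In particular, if $s=0$, every moment of $\widehat F$ has mean squared error $O(1/n)$, uniformly in $(\theta_t)$ and $F$.

For the distribution function we add a one-step correction whose bandwidth depends on the frequency. With $T=\sqrt{\Lambda\log n}$ and $\widehat g=\int_{\mathbb R}\widehat\Phi(0,\zeta)\,d\zeta$, set
$$\widetilde F(x)=\widehat F(x)-\frac1{2\pi i\,\widehat g}\int_{1\le|\xi|\le T}\frac{e^{-i\xi x}}{\xi}\int_{|\zeta|\le2|\xi|}(\Phi_n-\widehat\Phi)(\xi,\zeta)\,d\zeta\,d\xi.$$

**Theorem 4.** Let $\sigma_t\equiv1$, and let $(\theta,F)$ range over all pairs allowed by (i) and (ii). There are $c,C>0$, depending only on $\rho$ and $\Lambda$, such that for large $n$,
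$$\sup_{\theta,F}\ \sup_x\ \mathrm E\big(\widetilde F(x)-F(x)\big)^2\le C\,\frac{\log\log n}{n}.\tag{4}$$
If $\Lambda\ge8$, then for large $n$ every estimator $U_n$ satisfies
$$\sup_{\theta,F}\mathrm E\big(U_n-F(0)\big)^2\ge c\,\frac{\log\log n}{n},\tag{5}$$
even if $F$ is known to have mean zero and variance one.

**Remarks.**

(a) By (5), the equivalence with the empirical distribution of the true errors, proved by Chandler and Polonik for regular coefficients, cannot hold uniformly over arbitrary ones, for any estimator.

(b) The estimators use $\rho$ and $\Lambda$. We claim neither a limit distribution nor an efficient algorithm, and our constants are large.

(c) The proof of Lemma 2 uses that there is a single lag, and we do not know whether Theorem 3 holds for higher orders. For these, (5) still applies and plain localization gives the following weaker bound.

**Proposition 1.** Let $Y_t=\sum_{k=1}^p\theta_{t,k}Y_{t-k}+\epsilon_t$ be causal, with $\sum_k|\theta_{t,k}|\le\rho$ and $F\in\mathcal F_\Lambda$. Put $K_t=\prod_{k=1}^p\sin(BY_{t-k})/(\pi Y_{t-k})$, where $B=C\sqrt{\log n}$ and $C$ is large. Then for each $x$,
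$$\frac{\sum_{p<t\le n}K_t\mathbf 1\{Y_t\le x\}}{\sum_{p<t\le n}K_t}-F(x)=O_P\big(n^{-1/2}(\log n)^{p/4}\big).$$

## 4. APPLICATION: A TEST OF HOMOSCEDASTICITY

Suppose that $1/2\le\sigma_t\le2$ in (1), and consider the hypothesis $H:\sigma_1=\dots=\sigma_n$. For an interval $I$ of at least two time points, compute $\widehat F$ from $(Y_t)_{t\in I}$ using the class $\mathcal F_{4\Lambda}$, and let $\widehat v_I$ be its second moment. For any $t\in I$, Theorem 3 applied to the law of $\sigma_t\epsilon_1$ gives
$$\|\widehat v_I-\sigma_t^2\,\mathrm E\epsilon_1^2\|_{L^2}\le C_*\Big(|I|^{-1/2}+\max_{r\in I}|\sigma_r-\sigma_t|\Big),\tag{6}$$
with $C_*=C_*(\rho,\Lambda)$. Let $\mathcal I_k$ be the dyadic partition of $\{1,\dots,n\}$ into $2^k$ intervals. We reject $H$ when
$$S_n=\sqrt n\max_{1\le k\le\frac12\log_2n}4^{-k}\max_{I,I'\in\mathcal I_k}|\widehat v_I-\widehat v_{I'}|$$
exceeds $2C_*/\sqrt\alpha$.

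**Theorem 5.** Assume (i), (ii) and $1/2\le\sigma_t\le2$.

(a) Under $H$, the rejection probability is at most $\alpha$ for every $n\ge16$.

(b) Let $\sigma_t=1+\gamma_ng(t/n)$ for $1\le t\le n$, where $g$ is bounded and takes different values at two of its continuity points in $(0,1)$. If $\sqrt n|\gamma_n|\to\infty$, the power tends to one, uniformly in $(\theta_t)$ and $F$.

The rate in (b) is optimal. If $\sqrt n\gamma_n$ is bounded, the alternatives are contiguous to $H$ already for Gaussian errors and $\theta_t\equiv0$.

## 5. PROOFS

In Sections 5.1–5.3, the constants $c,C$ and the meaning of 'large' depend only on $\rho,\Lambda,V$. In particular, they do not depend on $n$ or $\nu$.

### 5.1. Jets and their polynomial substitutes

Replacing a functional by a polynomial one is a familiar device in functional estimation (e.g. Cai and Low, 2011). We need a version that can be iterated over all lags.

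Write $e_z(y)=e^{izy}$ and $\mathfrak Fg(z)=\int e_zg$. A *jet* of order at most $r$ is a functional
$$Lg=\sum_{l\le r}c_lg^{(l)}(0)=\frac1{2\pi}\int P(\xi)\,\mathfrak Fg(\xi)\,d\xi,\qquad P(\xi)=\sum_{l\le r}c_l(-i\xi)^l.$$
We call $P$ its symbol, and write $\partial^r$ for $g\mapsto g^{(r)}(0)$. A function $u$ is identified with the functional $g\mapsto\int ug$. The *size* $|\cdot|$ of a jet or polynomial is the sum of the moduli of its coefficients. We also put
$$\|u\|_*=\inf\Big\{\int w_V\,d|\mu|:\ u=\int e_z\,d\mu(z)\Big\},$$
where $\mu$ ranges over compactly supported complex measures on $\mathbb C$.

Assumption (ii) and Cauchy's estimate on unit circles give
$$|\mathfrak F(y^kf^{(l)})(z)|\le C\,k!\,(1+|z|)^l\exp\{-(\operatorname{Re}z)^2/(2\Lambda)+2\Lambda(\operatorname{Im}z)^2\}.\tag{7}$$
Let $B_N=\beta\sqrt N$, where $(4V+8\Lambda)\beta^2=1/4$, and let $T_{N,z}(y)=\sum_{k\le N}(izy)^k/k!$. For $|z|\le B_N$,
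$$e_z-T_{N,z}=\frac1{2\pi i}\oint_{|s|=2B_N}\Big(\frac zs\Big)^{N+1}\frac{e_s}{s-z}\,ds.$$
The measure on the right has mass at most $2^{-N}$. Hence, for large $N$ and $k,l\le N$,
$$\|e_z-T_{N,z}\|_*\le e^{-N/4},\qquad\Big|\int(e_z-T_{N,z})\,y^kf^{(l)}\Big|\le N^{k+l}e^{-N/4}.\tag{8}$$
The *substitute* of a jet $L$ with symbol $P$ is the polynomial
$$L^N=\frac1{2\pi}\int_{-B_N}^{B_N}P(\xi)\,T_{N,\xi}\,d\xi,$$
of degree at most $N$.

**Lemma 1.** Let $N$, $A$ and $D$ be large.

(a) If $L$ has order at most $r\le N$, then $|L^N|\le|L|N^N$ and $\|L^N\|_*\le|L|N^{C(r+1)}$. Moreover, for $k,l\le N$,
$$|(L-L^N)(y^kf^{(l)})|\le|L|\,N^{C(r+k+l+1)}e^{-cN}.$$

(b) Let $N=\lceil A^{3/2}\rceil$ and $\zeta\in[-B_N,B_N]$. There is a jet $\Pi$ of order at most $A$ and size at most $A^A$ with $\|\Pi^N-e_\zeta\|_*\le\exp(-A^{1/5})$.

(c) For integers $0\le k\le D$, there is a jet $E$ of order at most $CD\log D$ and size at most $D^{CD}$ such that $E\,f(\cdot-x)=x^k+O(x^{D+1})$ as $x\to0$.

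*Proof.* Write $B=B_N$.

(a) The first two bounds follow from $|P|\le|L|B^r$ on $[-B,B]$, from $|T_{N,\xi}|\le e^B$, and from (8). For the third, use (8) on $|\xi|\le B$ and (7) on $|\xi|>B$.

(b) With Legendre polynomials $P_k$, take the symbol
$$P(\xi)=2\pi\sum_{k\le A}\frac{2k+1}{2B}P_k(\xi/B)P_k(\zeta/B).$$
Its size is at most $e^{CA}$, and $(2\pi)^{-1}\int_{-B}^B|P|\le(A+1)^2$. The functional
$$G\mapsto\frac1{2\pi}\int_{-B}^BPG-G(\zeta)$$
vanishes on polynomials of degree at most $A$.

Let $\mathcal E$ be the ellipse with foci $\pm B$ and minor semi-axis $1$. By Bernstein's theorem (Trefethen, 2013, Thm 8.2), an entire function $G$ is within $CBe^{-A/(2B)}\max_{\mathcal E}|G|$ of such a polynomial on $[-B,B]$. By the Hahn–Banach theorem, the functional is therefore represented on entire functions by a measure on $\mathcal E$ of mass at most $CA^2Be^{-A/(2B)}$. Apply this to $G(s)=e^{isy}$. We have $w_V\le CB^V$ on $\mathcal E$ and $A/B\ge cA^{1/4}$, so (8) completes the proof.

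(c) Put $Q(\xi)=\int_{-B}^Bf(y)T_{N,-\xi}(y)\,dy$, a polynomial of degree at most $N$ and size at most $e^B$. For real $\xi$,
$$|Q(\xi)-\overline{\varphi(\xi)}|\le \mathrm P(|\epsilon_1|>B)+2^{-N}e^{2B|\xi|}\le Ce^{-cN}e^{\xi^2/(2\Lambda)}.$$
Thus the entries of the matrix $(\int\xi^{l+m}Q\varphi)_{0\le l,m\le D}$ differ by at most $D^{CD}e^{-cN}$ from those of the Gram matrix $(\int\xi^{l+m}|\varphi|^2)$. Since $|\varphi|\ge1/2$ on a fixed neighbourhood of zero, the smallest eigenvalue of the Gram matrix is at least $e^{-CD}$.

For $N=\lceil C'D\log D\rceil$ with $C'$ large, the first matrix therefore has an inverse of norm at most $e^{CD}$. We can then solve
$$\frac1{2\pi}\int P(\xi)\varphi(\xi)\frac{(i\xi)^l}{l!}\,d\xi=\mathbf 1\{l=k\},\qquad 0\le l\le D,$$
with $P$ equal to $Q$ times a polynomial of degree at most $D$ and size at most $D^{CD}$. Take $E$ with symbol $P$. □

### 5.2. A self-bounding inequality

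Fix $F$ and $\nu$, write $\Phi=\Phi_{F,\nu}$, and assume $\|\Phi\|_V<\infty$. Put $\vartheta_n=0$. For $k\in\mathbb N_0^j$ and functionals $L_j,\dots,L_n$, define
$$[k;L_j,\dots,L_n]=\int\vartheta_0^{k_0}\cdots\vartheta_{j-1}^{k_{j-1}}\,(L_j\otimes\dots\otimes L_n)\prod_{l=j}^nf(y_l-\vartheta_ly_{l+1})\,d\nu(\vartheta),$$
where $L_l$ acts on $y_l$. For $j=0$ we omit $k$. All lists below are cut off at index $n$. If $u_0,\dots,u_n$ are functions and $u_l=1$ for $l\ge J$, then
$$|[u_0,\dots,u_n]|\le\|\Phi\|_V\prod_{l<J}\|u_l\|_*.\tag{9}$$

The plan is as follows. Replacing jets by their substitutes turns a bracket into one controlled by (9). The replacement errors are very small multiples of polynomial moments of $\vartheta$, and these moments can in turn be expressed by jets. Lemma 1(b) supplies jets for the remote lags whose substitutes are almost equal to $1$, so the number of lags does not enter the bound.

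Fix $q\in\{1,2\}$ and a large $b$. Put
$$A_j=b\quad(j\le q),\qquad A_{j+1}=A_j^{5/4}\quad(j\ge q).$$
For $j>q$, let $\Pi_j$ be the jet of Lemma 1(b) with $A=A_j$ and $\zeta=0$. For $D\ge b$, let $J(D)=\min\{j:A_j>D\}$. Then $q<J(D)\le C\log\log D$.

Call a list $(L_j,\dots,L_n)$ *$D$-admissible* if $L_l=\Pi_l$ for $l\ge J(D)$, and $L_l$ is a jet of order at most $D$ and size at most $D^D$ for $l<J(D)$. Admissibility is preserved when $D$ increases.

We use the scale
$$D^{[m]}=\exp\{(m+\sqrt{\log D})^2\}.$$
It satisfies $(D^{[m]})^{[1]}=D^{[m+1]}$. For every $C$, the ratio $D^{[1]}/D$ eventually exceeds $(\log D)^{C\log\log D}$. On the other hand, $D^{[m]}=D^{1+o(1)}$ for $m=O(\log\log D)$. Finally, put
$$Z=\sup_{D\ge b}\ e^{-D^{[1]}}\max_{\alpha_l\le D}\big|[\partial^{\alpha_0},\dots,\partial^{\alpha_{J(D)-1}},\Pi_{J(D)},\dots,\Pi_n]\big|.$$
For fixed $n$, $\nu$ and $b$, the maximum is at most $\exp\{O(D\log D)\}$ by (7). Hence $Z<\infty$.

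**Lemma 2.** Let $D\ge A_j$ and $k_0,\dots,k_{j-1}\le D$, and let $(L_j,\dots,L_n)$ be $D$-admissible. Then
$$|[k;L_j,\dots,L_n]|\le\exp(2D^{[2]})\,Z.$$

*Proof.* If $j=n+1$, the bracket is either zero or $[k_0,\dots,k_{n-1};\partial^0/f(0)]$. So we may assume $j\le n$.

Expand $L_j$ in the jets $\partial^r$. Write $m=k_{j-1}$, and take $E$ from Lemma 1(c) with parameters $m$ and $r+\lceil D\rceil$. Then
$$E\,f(\cdot-\vartheta_{j-1}y_j)=\vartheta_{j-1}^my_j^m+O(y_j^{r+m+1}).$$
Leibniz's rule gives the exact identity
$$[k_0,\dots,k_{j-1};\partial^r,L_{j+1},\dots]=\frac{r!}{(r+m)!}\,[k_0,\dots,k_{j-2};E,\partial^{r+m},L_{j+1},\dots].$$
Expand $E$ and repeat until no power of $\vartheta$ remains.

There are $j\le C\log\log D$ steps, and each turns an order $r$ into one of at most $C(r+D)\log(r+D)$. All orders, and the logarithm of the total size of the coefficients, are thus at most $D(\log D)^{C\log\log D}\le D^{[1]}$.

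Now also expand the $L_l$ with $j<l<J(D^{[1]})$, which costs a factor of at most $\exp(CD^{[1]})$. Each resulting bracket is bounded by $\exp(D^{[2]})Z$, and the claim follows. □

**Lemma 3.** Let $D\ge A_{j+1}$ and $N\ge D^{[3]}$, and let $(L_j,\dots,L_n)$ be $D$-admissible. Let $u_0,\dots,u_{j-1}$ be polynomials whose degrees sum to at most $D$ and whose sizes have product at most $D^{2D}$. Then
$$|[u_0,\dots,u_{j-1},L_j-L_j^N,L_{j+1},\dots,L_n]|\le e^{-cN}Z.$$

*Proof.* The map $u\mapsto\int u(y)f(y-\cdot)\,dy$ preserves the degree of a polynomial. In degrees up to $D$, it increases size by a factor of at most $D^{CD}$. Integrating out $y_0,\dots,y_{j-1}$ therefore gives
$$\sum_kc_k\,\vartheta_0^{k_0}\cdots\vartheta_{j-1}^{k_{j-1}}\,y_j^{k_{j-1}},\qquad \max_l k_l\le D,\qquad\sum_k|c_k|\le D^{C(j+1)D}.$$
For $j=0$ this expression is $1$.

Since $L_{j+1}$ is a jet of order at most $D$, we may replace $f(y_j-\vartheta_jy_{j+1})$, without error, by
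$$\sum_{l\le D}f^{(l)}(y_j)\,(-\vartheta_jy_{j+1})^l/l!.\tag{10}$$
For $j=n$ only $l=0$ occurs. By Lemma 1(a), applying $L_j-L_j^N$ now produces factors of modulus at most $N^{CD}e^{-cN}$.

The jet $g\mapsto L_{j+1}(y^lg)/l!$ has order at most $D$ and size at most $2^D|L_{j+1}|$. By Lemma 2, each remaining bracket is at most $2^D\exp(2D^{[2]})Z$. As $N\ge D^{[3]}$, all these factors are absorbed by decreasing $c$. □

**Lemma 4.** $Z\le2\|\Phi\|_V$.

*Proof.* Let $(L_0,\dots,L_n)$ be a list from the definition of $Z$, with parameter $D$. Put $J=J(D)$, so that $D<A_J\le D^{5/4}$. Choose
$$(D_l,N_l)=\begin{cases}\big(A_J^{[4l]},\ \lceil A_J^{[4l+3]}\rceil\big),&l<J,\\[2pt] \big(A_l^{5/4},\ \lceil A_l^{3/2}\rceil\big),&l\ge J.\end{cases}$$
Then $D_l\ge\max(D,A_{l+1})$, $N_l\ge D_l^{[3]}$ and $\sum_{m<l}N_m\le D_l$. For $l\ge J$, the last inequality uses $A_J^{[4J]}=A_J^{1+o(1)}$ and $A_{l-1}^{3/2}=A_l^{6/5}$.

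Put $u_l=L_l^{N_l}$, so that $|u_l|\le N_l^{2N_l}$. Replace $L_0,L_1,\dots$ by $u_0,u_1,\dots$, in this order. By Lemma 3, the bracket changes by at most $Z\sum_le^{-cN_l}\le Z/2$.

For $l\ge J$ we have $\|u_l-1\|_*\le\exp(-A_l^{1/5})$ and $\|u_l\|_*\le2V$. Telescoping in these factors, (9) and Lemma 1(a) give
$$|[u_0,\dots,u_n]|\le\|\Phi\|_V\prod_{l<J}N_l^{C(D+1)}\Big(1+\sum_{l\ge J}(2V)^{l-J}e^{-A_l^{1/5}}\Big)\le e^{D^{[1]}}\|\Phi\|_V.$$
Hence $Z\le\|\Phi\|_V+Z/2$. Since $Z$ is finite, the lemma follows. □

### 5.3. Proof of Theorem 1

Put $R=|\operatorname{Re}z|+|\zeta|$. If $R$ is bounded or $(\operatorname{Im}z)^2>R$, then (3) follows from the definition of $\|\Phi\|_V$. Otherwise we choose the parameters of Section 5.2 as follows.

* If $|\operatorname{Re}z|\ge R^{4/5}$, take $q=1$, $\tau=|\operatorname{Re}z|$ and $b=\tau^{7/4}$. Let $u_0=T_{\lfloor b^{6/5}\rfloor,z}$. Take $\Pi_1$ from Lemma 1(b) with $A=b$ and frequency $\zeta$. This is allowed because $|\zeta|\le\tau^{5/4}\le\beta b^{3/4}$.
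* If $|\operatorname{Re}z|<R^{4/5}$, take $q=2$, $\tau=|\zeta|$ and $b=\tau^{7/4}$. Let $u_0=T_{\lfloor b\rfloor,z}$ and $u_1=T_{\lfloor b^{6/5}\rfloor,\zeta}$. Take $\Pi_2$ from Lemma 1(b) with $A=b$ and frequency $0$.

In both cases $\tau\ge R^{4/5}$, and (8) applies to the Taylor polynomials just defined. For $l\ge q$, let $u_l=\Pi_l^{N_l}$ with $N_l=\lceil A_l^{3/2}\rceil$. By (8), (9), Lemma 1(b) and telescoping,
$$|\Phi(z,\zeta)-[u_0,\dots,u_n]|\le C\,w_V(z,\zeta)\,e^{-b^{1/5}}\|\Phi\|_V.\tag{11}$$
Lemma 3, applied at each index $l\ge q$ with $D=A_{l+1}$, gives
$$|[u_0,\dots,u_n]-[u_0,\dots,u_{q-1},\Pi_q,\dots,\Pi_n]|\le Ce^{-cb}Z.\tag{12}$$

It remains to bound the last bracket. If $q=2$, first integrate out $y_0$. This gives a polynomial in $\vartheta_0y_1$ of degree at most $b$ and size at most $b^{Cb}$. Since $\Pi_q$ has order at most $b$, we may then use (10) with $j=q-1$ and $D=b$.

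Integration over $y_{q-1}$ produces the numbers $\int u_{q-1}\,y^kf^{(l)}$ with $k,l\le b$. By (7) and (8), their moduli are at most $b^{Cb}e^{-c\tau^2}$. Lemma 2 with $j=q$ and $D=b$ now yields
$$|[u_0,\dots,u_{q-1},\Pi_q,\dots,\Pi_n]|\le b^{Cb}\exp(2b^{[2]}-c\tau^2)\,Z\le e^{-b}Z,\tag{13}$$
because $b^{[2]}=\tau^{7/4+o(1)}$. Combine (11)–(13) with Lemma 4. Since $b^{1/5}\ge R^{7/25}$ and $7/25>1/4$, we obtain (3). □

### 5.4. Proof of Theorem 2

Put $\Delta=\varphi-\varphi_1$ and $d=\|\Phi_{F,\nu}-\Phi_{F_1,\nu_1}\|_{V_0}$. We shall choose $a\ge\Lambda$, so that $\|\Delta\|_a<\infty$. In this proof, constants $C_a$ may depend on $a$, while the other constants $c,C,C_0,C_1$ do not.

For a single $\vartheta$, the joint characteristic function of the $X_j$ is
$$\prod_{j=0}^n\varphi(s_j),\qquad s_0=z_0,\quad s_j=z_j+\vartheta_{j-1}s_{j-1},\tag{14}$$
where $z_j=0$ for $j\ge J$. The map $z\mapsto s$ has real coefficients and norm at most $1/(1-\rho)$ on $\ell^1$ and on $\ell^2$. Moreover,
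$$|\varphi(s)|\le\exp\{C|\operatorname{Im}s|+C(\operatorname{Im}s)^2\},\qquad|\Delta(s)|\le C_a|s|\,w_a(s)\|\Delta\|_a,$$
the second bound because $\Delta(0)=0$. Telescoping (14), we find $V=V(a)\ge V_0$ such that, for every probability measure $\nu_1$,
$$\|\Phi_{F,\nu_1}-\Phi_{F_1,\nu_1}\|_V\le\|\Delta\|_a.\tag{15}$$
Consequently, $\|\Phi_{F,\nu-\nu_1}\|_V\le\eta:=d+\|\Delta\|_a$.

Let $\chi$ and $\chi_1$ be the characteristic functions of $X_1$ under $(F,\vartheta)$ and $(F_1,\vartheta)$. Both are bounded by $C\exp\{-(\operatorname{Re}s)^2/\Lambda+C(\operatorname{Im}s)^2\}$, and
$$\Phi_{F,\nu}(z,\zeta)=\varphi(z)\int\chi(\zeta+\vartheta_0z)\,d\nu.$$
A shift of contour gives
$$\int_{\mathbb R}\chi(\zeta+\vartheta_0z)\,d\zeta=\int_{\mathbb R}\chi=2\pi\,\mathrm Ef(-\vartheta_1X_2)\ge c,\tag{16}$$
and likewise for $\chi_1$. To see the lower bound, note that $f\ge1/(2\Lambda)$ on a fixed neighbourhood of zero. The variable $X_2$ lies there with probability at least $c$, because it suffices that a fixed number of its innovations be small and the geometrically damped remainder be moderate.

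Fix $z$, put $y=|\operatorname{Im}z|$, and let $B\ge C_0(1+|z|)$ with $C_0$ large. Define
$$\ell(\Psi)=\int_{-B}^B\{\Psi(z,\zeta)-\varphi(z)\Psi(0,\zeta)\}\,d\zeta.$$
For $\Psi=\Phi_{F,\nu-\nu_1}$, the same integral over $\mathbb R$ vanishes by (16). Theorem 1 and the definition of $d$ give, respectively,
$$|\ell(\Phi_{F,\nu-\nu_1})|\le C_ae^{C_ay^2-B^{1/4}/2}\eta,\qquad|\ell(\Phi_{F,\nu}-\Phi_{F_1,\nu_1})|\le B^Ce^{Cy^2}d.$$
On the other hand,
$$\begin{aligned}\ell(\Phi_{F,\nu_1}-\Phi_{F_1,\nu_1})={}&\Delta(z)\int\!\!\int_{-B}^B\chi_1(\zeta+\vartheta_0z)\,d\zeta\,d\nu_1\\&+\varphi(z)\int\Big(\int_B^{B+\vartheta_0z}-\int_{-B}^{-B+\vartheta_0z}\Big)(\chi-\chi_1)(s)\,ds\,d\nu_1.\end{aligned}$$
By (16), the coefficient of $\Delta(z)$ has modulus at least $c$. The two segments lie in the set
$$\mathcal S=\{s:\ B/2\le|\operatorname{Re}s|\le2B,\ |\operatorname{Im}s|\le y\}.$$
On this set, splitting off the first factor of $\chi$ and arguing as for (15),
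$$|(\chi-\chi_1)(s)|\le Ce^{Cy^2}|\Delta(s)|+|\varphi_1(s)|\,w_V(s)\,\eta.$$
Altogether,
$$|\Delta(z)|\le B^Ce^{Cy^2}\Big\{d+e^{-(\operatorname{Re}z)^2/\Lambda}\max_{\mathcal S}|\Delta|\Big\}+C_ae^{C_ay^2-B^{1/4}/2}\eta.\tag{17}$$

We use (17) twice. First apply it at $s\in\mathcal S$, with $B^2$ in place of $B$. The new maximum is at most $C_aB^{2a}e^{ay^2}\eta$, and it carries a factor of at most $e^{-B^2/(4\Lambda)}$. Thus
$$\max_{\mathcal S}|\Delta|\le B^{2C}e^{Cy^2}d+C_ae^{C_ay^2-B^{1/2}/2}\eta.$$
Inserting this into (17) gives
$$|\Delta(z)|\le B^{C_1}e^{C_1y^2}d+C_ae^{C_ay^2-B^{1/4}/2}\eta,$$
where $C_1$ does not depend on $a$.

Now fix $a=\max(\Lambda,12C_1)$. Take $B=B_0(1+|z|)^{12}$, with $B_0\ge C_0$ so large that the coefficient of $\eta$ is at most $1/2$ for every $z$. Dividing by $w_a(z)$, we obtain
$$\|\Delta\|_a\le B_0^{C_1}d+\tfrac12(d+\|\Delta\|_a),$$
which proves the theorem. □

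### 5.5. Proof of Theorem 3

Let $Y^\circ$ solve (1) with coefficients $\theta^\circ_t$, unit volatility and the same errors. Then $\Phi=\Phi_{F,\nu(\theta)}$ is the average over $1\le t\le n$ of the characteristic functions of $(Y_t^\circ,\dots,Y^\circ_{t-n})$. Also, $\|Y_t-Y_t^\circ\|_{L^4}\le C(s+\rho^t)$ for $1\le t\le n$.

As in (14), each summand of $\Phi_n(z)$ has $L^4$-norm at most $w_C(z)$. From $|e^{iu}-e^{iv}|\le|u-v|(|e^{iu}|+|e^{iv}|)$ we get, after enlarging $C$,
$$|\mathrm E\Phi_n(z)-\Phi(z)|\le w_C(z)(s+n^{-1}).\tag{18}$$
Replacing $\epsilon_r$ by an independent copy changes $n\Phi_n(z)$, in $L^2$, by at most $w_C(z)$ if $1\le r\le n$ and by at most $w_C(z)\rho^{|r|}$ if $r\le0$. The Efron–Stein inequality then gives
$$\mathrm E|\Phi_n(z)-\Phi(z)|^2\le w_C(z)^2(n^{-1}+s^2).$$

Choose $V_1$ such that $\int_{\mathbb C^J}(w_C/w_{V_1})^2\le2^{-J}$ for all $J$. Choose $V_0$ such that $w_{V_1}(z')\le w_{V_0}(z)$ whenever $\max_j|z_j'-z_j|\le1$. Since $\Phi_n-\Phi$ is entire, the mean value inequality on unit polydiscs yields
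$$\mathrm E\|\Phi_n-\Phi\|_{V_0}^2\le\sum_J\int_{\mathbb C^J}\frac{\mathrm E|\Phi_n-\Phi|^2}{w_{V_1}^2}\le n^{-1}+s^2.$$
By the definition of the estimator, $d=\|\Phi-\widehat\Phi\|_{V_0}$ is at most $2\|\Phi_n-\Phi\|_{V_0}$. Hence
$$\mathrm Ed^2\le4(n^{-1}+s^2).\tag{19}$$
Theorem 2 gives the first assertion, and Cauchy's formula gives the statement on moments. □

### 5.6. Proof of Theorem 4

*Verification of (4).* Use the notation of Section 5.4 with $(F_1,\nu_1)=(\widehat F,\nu(\widehat\theta))$. Then $\eta\le Cd$ by Theorem 2, and $\widehat g\ge c$ by (16). For real $\xi$ and $\zeta$,
$$(\Phi-\widehat\Phi)(\xi,\zeta)=\Phi_{F,\nu-\nu_1}(\xi,\zeta)+\Delta(\xi)\int\chi_1(\zeta+\vartheta_0\xi)\,d\nu_1+\varphi(\xi)\int(\chi-\chi_1)(\zeta+\vartheta_0\xi)\,d\nu_1.$$
Let $|\xi|\ge1$ and integrate over $|\zeta|\le2|\xi|$. The first term contributes $O(|\xi|e^{-|\xi|^{1/4}}d)$ by Theorem 1. The third contributes $O(|\xi|^Ce^{-\xi^2/\Lambda}d)$ by (15). The second contributes $\Delta(\xi)\{\widehat g+O(e^{-\xi^2/\Lambda})\}$. Therefore
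$$\int_{|\zeta|\le2|\xi|}(\Phi-\widehat\Phi)(\xi,\zeta)\,d\zeta=\widehat g\,\Delta(\xi)+O(d/\xi^2).$$

In the inversion formula
$$F(x)-\widehat F(x)=-\frac1{2\pi i}\int e^{-i\xi x}\Delta(\xi)\,\frac{d\xi}\xi,$$
the range $|\xi|\le1$ contributes $O(d)$ and the range $|\xi|>T$ contributes $O(1/n)$. Together with (18), this gives
$$|\widetilde F(x)-F(x)|\le Cd+\frac{C(\log n)^C}{n}+\frac Cn\Big|\sum_{t=2}^n(H_t-\mathrm EH_t)\Big|,$$
where
$$H_t=\int_{1\le|\xi|\le T}\int_{|\zeta|\le2|\xi|}\xi^{-1}e^{i\xi(Y_t-x)+i\zeta Y_{t-1}}\,d\zeta\,d\xi.$$

The density of $(Y_t,Y_{t-1})$ is bounded by $\|f\|_\infty^2$. By Plancherel's theorem,
$$\mathrm E|H_t|^2\le C\int_1^T\xi^{-1}d\xi=C\log T.$$
Let $\bar H_t$ be the conditional mean of $H_t$ given $(\epsilon_r)_{r\le t-2}$. The variables $H_t-\bar H_t$ are uncorrelated at distance two or more, so their sum has variance at most $Cn\log T$. The variable $\bar H_t$ is a $C$-Lipschitz function of $Y_{t-2}$, because its integrand carries the factor $\varphi(\xi)\varphi(\zeta+\theta_t\xi)$. By the Efron–Stein inequality, $\sum_t\bar H_t$ has variance at most $Cn$. With (19), this proves (4).

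*Verification of (5).* Now let $T=\frac12\sqrt{\log n}$, and let $f_0$ be the standard normal density. Put
$$h(x)=\int_1^T\frac{\cos\omega x}{\omega}\,d\omega-\kappa\int_1^2\frac{\cos\omega x}{\omega}\,d\omega,$$
where $\kappa=O(1)$ is chosen so that $\int f_0h=0$. Then $h(0)=\log T+O(1)$, $|h'|\le CT$, $|xh(x)|\le C$ and $\|h\|_2\le C$. For $v>0$, Plancherel's theorem gives
$$v^{-2}\|h(\cdot+v)-h(\cdot-v)\|_2^2\le C\int_1^T\frac{\sin^2\omega v}{\omega^2v^2}\,d\omega\le C\min(T,1/v).\tag{20}$$

Let $G=f_0h$ and $f_1=f_0+\delta G'$, where $\delta=(n\log T)^{-1/2}$. We have $|f_1/f_0-1|\le C\delta T\to0$. Since $G$ is even and $\int G=0$, the function $f_1$ is a density with mean zero and variance one, and $f_1(0)=f_0(0)$. Furthermore,
$$|\delta\,\mathfrak FG'(z)|\le C\delta e^{T^2/2}\log T\,\exp\{-(\operatorname{Re}z)^2/8+(\operatorname{Im}z)^2\},$$
and $\delta e^{T^2/2}\log T\to0$. So both laws lie in $\mathcal F_8$ for large $n$. Their distribution functions differ at zero by
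$$\delta G(0)\ge c\sqrt{\log\log n/n}.$$

Draw $\theta_2,\dots,\theta_n$ independently and uniformly from $[-\rho,\rho]$, and set the other coefficients to zero. Under either density the observations form a Markov chain. Given $Y_{t-1}$, put $v=\rho|Y_{t-1}|$. The transition density under $f_0$ is $p_v(x)=(2v)^{-1}\int_{x-v}^{x+v}f_0$. The chi-square divergence between the two transition densities is
$$\frac{\delta^2}{4v^2}\int\frac{\{G(x+v)-G(x-v)\}^2}{p_v(x)}\,dx.\tag{21}$$

For $v\le1$, we have $p_v\ge cf_0$, $f_0(x+v)^2\le Cf_0(x)$ and $|f_0(x+v)-f_0(x-v)|^2\le Cv^2f_0(x)$. By (20), the quantity (21) is then at most $C\delta^2\min(T,1/v)$. For $v>1$, we have $p_v(x)\ge cv^{-1}f_0(x\pm v)e^{-|x\pm v|}$ for both signs, so (21) is at most $C\delta^2$.

The density of $Y_{t-1}$ is bounded, so (21) has expectation at most $C\delta^2\log T$. The first observation contributes at most $C\delta^2T^2$. By the chain rule, the Kullback–Leibler divergence between the two mixtures is at most a constant $K$. Every test between them thus has an error probability of at least $e^{-K}/4$ under one of the two (Tsybakov, 2009, Thm 2.2). The maximal risk over $\theta$ dominates its average, and (5) follows. □

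### 5.7. Proofs of Proposition 1 and Theorem 5

*Proof of Proposition 1.* Let $\mathrm E'$ denote expectation given $(\epsilon_r)_{r<t-p}$. The conditional characteristic function $\chi$ of $(Y_{t-1},\dots,Y_{t-p})$ is bounded by $Ce^{-c|\zeta|^2}$. With $\mathcal Q=[-B,B]^p$ and $\theta_t=(\theta_{t,k})_k$,
$$\mathrm E'K_t\{e^{i\xi Y_t}-\varphi(\xi)\}=\frac{\varphi(\xi)}{(2\pi)^p}\Big(\int_{\mathcal Q+\xi\theta_t}\chi-\int_{\mathcal Q}\chi\Big).$$
The modulus of this expression is at most
$$C|\xi|B^{p-1}e^{-\xi^2/\Lambda-c(B-|\xi|)_+^2}\le Cn^{-1}|\xi|e^{-\xi^2/(2\Lambda)}.$$
By inversion, $K_t(\mathbf 1\{Y_t\le x\}-F(x))$ has conditional mean $O(1/n)$. After conditional centring, these variables are uncorrelated at distances above $p$. Since $\mathrm EK_t^2\le CB^p$, their sum is $O_P(\sqrt{nB^p})$.

Likewise, $\sum_t(K_t-\mathrm E'K_t)=o_P(n)$. Up to $O(1/n)$, the variable $\mathrm E'K_t$ is the conditional density of $(Y_{t-1},\dots,Y_{t-p})$ at zero. This density is a Lipschitz function of the preceding $p$ values, and its mean is at least $c$ by the argument for (16). The Efron–Stein inequality shows that $\sum_tK_t\ge cn/2$ with probability tending to one. □

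*Proof of Theorem 5.* The intervals in $\mathcal I_k$ have length at least $n2^{-k-1}$. Under $H$, inequality (6) gives
$$\mathrm ES_n^2\le\sum_{k\ge1}16^{-k}\cdot4\cdot2^k\cdot2^{k+1}C_*^2\le3C_*^2,$$
and (a) follows from Markov's inequality.

For (b), let $u,u'$ be the two continuity points, and let $I,I'\in\mathcal I_k$ contain $t=\lceil un\rceil$ and $t'=\lceil u'n\rceil$. For large $n$ we have $|\sigma_t^2-\sigma_{t'}^2|\,\mathrm E\epsilon_1^2\ge c|\gamma_n|$. The oscillation of $\sigma$ on $I$ and on $I'$ is at most $|\gamma_n|\omega_k$, where $\omega_k\to0$ as $k\to\infty$. By (6),
$$\mathrm P\big(|\widehat v_I-\widehat v_{I'}|<c|\gamma_n|/2\big)\le C\Big(\frac{2^k}{n\gamma_n^2}+\omega_k^2\Big).$$
Outside this event, $S_n\ge c4^{-k}\sqrt n|\gamma_n|/2$. Let $n\to\infty$ and then $k\to\infty$. □
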